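# The Price of Non-Stationarity in Distributionally Robust Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many generative-model samples are needed to estimate the optimal value function of a finite-horizon robust Markov decision process whose dynamics change at every step. Existing algorithms estimate each of the $H$ steps to full accuracy, so non-stationarity costs them a factor $H$. We prove that for any fixed number of states this factor is unnecessary. All optimal robust values can be estimated to accuracy $\epsilon$ from $\tilde O(H^4/\epsilon^2)$ samples, instead of $\tilde O(H^5/\epsilon^2)$, for total variation, chi-square, Kullback-Leibler and Wasserstein uncertainty sets. For chi-square sets this rate is optimal, whereas learning a policy requires $\Omega(H^5/\epsilon^2)$ samples. For non-robust MDPs we obtain $\tilde O(H^{7/2}/\epsilon^2)$, below the minimax rate $H^4/\epsilon^2$ of policy learning. With $S$ states, our bounds contain a logarithm raised to the power $O(S^2)$, and we prove that the power $S-2$ is necessary. For total variation sets we also give a bound that is linear in $S$.

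## 1 Introduction

Distributionally robust reinforcement learning (DR-RL) trains on a simulator and guards against every model in an uncertainty set around it (Iyengar, 2005; Nilim and El Ghaoui, 2005). The optimal robust value is the best performance that can be guaranteed after deployment. It determines whether a specification is achievable and how much a given amount of robustness costs.

Xu, Panaganti and Kalathil (2023) analyzed the finite-horizon problem with a non-stationary nominal model. Their Robust Phased Value Learning (RPVL) algorithm draws a separate, equally large batch for each step, or *phase*. With $\tilde O(SAH^5/\epsilon^2)$ samples it returns both the value and a near-optimal policy. They convert stationary bounds to this setting by multiplying by $H$, compare with the non-robust rate $SAH^4/\epsilon^2$ (Li et al., 2024), and leave the dependence on $H$ open.

Later work sharpened the stationary bounds (Shi et al., 2023; Wang et al., 2026). Evaluating a *fixed* policy is known to save a factor $H$ when the recursion is linear, because errors from different phases cancel (see, e.g., Chávez and Li, 2026). To our knowledge, no such saving was known for optimal values or for robust recursions. Both are nonlinear, so each phase contributes a bias, and the biases add up.

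We ask whether the extra factor $H$ is intrinsic. A two-state example in Appendix B.6 has value close to $\frac H2\sum_h(p_h-\frac12)_+$, where the $p_h$ are unknown probabilities. This sum can be estimated by measuring every $p_h$ roughly and a few random ones precisely. A general RMDP offers no such sum. The contribution of a phase depends on the value function at a resolution much finer than $\epsilon$, and that function depends on all later phases. We show that the same saving is nevertheless possible.

| Model | Previous bound for values | This work, values | Lower bound for policies |
|---|---|---|---|
| Chi-square, fixed $S$ | $H^5$ | $\mathbf{H^4}$ (tight) | $H^5$ (Theorem 6) |
| Wasserstein and KL, fixed $S$ | $H^5$ | $\mathbf{H^4}$ | – |
| TV, fixed radius, any $S$ | $H^3$ | $\mathbf{H^2}$ | $H^3$ (Theorem 6) |
| Non-robust, fixed $S$ | $H^4$ | $\mathbf{H^{7/2}}$ | $H^4$ (see Li et al., 2024) |

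*Table 1: Dependence on $H$ of the coefficient of $1/\epsilon^2$, up to logarithms. The previous $H^5$ bounds are from Xu et al. (2023). The previous TV entry is the rate of Shi et al. (2023) multiplied by $H$. The KL bounds depend on the smallest positive transition probability.*

**Our Contributions:**

1. We prove a general theorem on monotone dynamic programs in fixed dimension. Up to logarithms, simulating $H$ different unknown Bellman operators costs no more than evaluating *one* of them to accuracy $\epsilon/H$ (Theorem 1). No convexity, mixing or similarity between phases is assumed.
2. We derive the bounds in Table 1 (Theorems 2–4). They separate value estimation from policy learning by a polynomial factor in $H$ (Theorem 6).
3. We show that the remaining overhead is real. It is at least of order $(\log H)^{S-2}$ (Theorem 5).

**Remark 1** (Related techniques). Mixing many rough estimates with a few precise ones is the idea of multilevel Monte Carlo (Giles, 2008) and precision sampling (Andoni et al., 2010). Liu et al. (2022) use it to debias a single robust update. Syed and Wang (2023) treat nested expectations of fixed depth, whereas our depth $H$ is unbounded. Our induction on the number of states is inspired by Newman's (2002) tester for bounded-width branching programs, and by the decomposition–separation theorem for inhomogeneous Markov chains (see Sonin, 2008). Kong et al. (2020) separated value estimation from policy learning in linear contextual bandits, with a saving in the dimension.

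## 2 Preliminaries and Problem Formulation

**Notations:** For a vector $x$, let $\|x\|$ be the sup norm and $\mathrm{sp}(x)=\max x-\min x$. Inequalities between vectors, minima of vectors and addition of scalars act coordinatewise. The constants $c,C>0$ are universal, and $C_n$ depends only on $n$.

**Robust Markov Decision Process:** An RMDP has $S$ states, $A$ actions, horizon $H$, known rewards $r_h(s,a)\in[0,1]$ and unknown nominal transitions $P^o_{h,s,a}$. For a divergence $D$ and radius $\rho$, put
$$L_{h,s,a}V=\inf\{PV: D(P,P^o_{h,s,a})\le\rho\}.$$
The optimal robust values satisfy $V^*_{H+1}=0$ and
$$Q^*_h(s,a)=r_h(s,a)+L_{h,s,a}V^*_{h+1},\qquad V_h^*(s)=\max_aQ^*_h(s,a).$$
An algorithm adaptively chooses triples $(h,s,a)$ and receives independent samples from $P^o_{h,s,a}$. It *$\epsilon$-estimates the RMDP* if it outputs $\hat Q$ with $\max_h\|\hat Q_h-Q_h^*\|\le\epsilon$. We count samples only and make no claim about running time.

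**Choices of Uncertainty Sets:** As in Xu et al. (2023), $D$ is the total variation distance, the chi-square divergence, the KL divergence, or the optimal transport cost for a power $d^p$ of a metric.

We need one property of these sets. Call $\kappa\ge1$ a *one-step constant* if, for all $V\in[0,1]^S$ and $\alpha\in(0,1)$, the number $L_{h,s,a}V$ can be estimated within $\alpha$, with probability $3/4$, from $\lceil\kappa/\alpha^2\rceil$ samples.

**Lemma 1.** *One may take*

- *$\kappa=4$ for total variation;*
- *$\kappa=4S$ for Wasserstein, with any metric and radius;*
- *$\kappa=4S(1+\rho)^2/(\sqrt{1+\rho}-1)^2$ for chi-square;*
- *$\kappa=16S\max(1,\rho^{-2})/p_{\min}$ for KL, if all positive nominal probabilities are at least $p_{\min}$.*

## 3 Algorithm and Sample Complexity

A map $T:\mathbb R^n\to\mathbb R^n$ is *topical* if it is monotone and $T(x+u)=T(x)+u$ for scalars $u$. Such a map satisfies
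$$\min(x-y)\le T(x)-T(y)\le\max(x-y),\tag{1}$$
so it is nonexpansive in both $\|\cdot\|$ and $\mathrm{sp}$. The Bellman operators of MDPs, RMDPs and zero-sum Markov games are topical.

A *system* consists of a known $x_0$ and unknown topical maps $T_1,\dots,T_m$. Its trajectory is $x_t=T_t(x_{t-1})$. Given $(t,x,\alpha,\delta)$, an *oracle* returns $T_t(x)$ within $\alpha$ in sup norm, with probability $1-\delta$, at cost $\alpha^{-2}\log(3/\delta)$. Each call uses fresh randomness. We consider two tasks, each to be solved with probability $1-\delta$:

- **Trajectory:** output $\hat x_1,\dots,\hat x_m$ with $\max_t\|\hat x_t-x_t\|\le\Delta$.
- **Shape:** output $y$ with $\mathrm{sp}(y-x_m)\le\Delta$.

Let $\Lambda=\log(3m(1+1/\Delta)/\delta)$. A solver has *overhead* $K$, a nondecreasing function with $K\ge1$, if its cost never exceeds $K(\Lambda)(m/\Delta)^2$. Evaluating every step to accuracy $\Delta/m$, as RPVL does, costs about $m\cdot(m/\Delta)^2$.

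Our algorithm solves the two tasks by mutual recursion. Appendices B.1 and B.2 give the exact constructions.

> **Algorithm 1: Multilevel Phased Value Estimation (MPVE), outline**
>
> *Trajectory in dimension $n$.*
> 1. Use Shape in dimension $n$ to define approximate trajectories at geometrically finer accuracies.
> 2. Compute the coarsest one in full.
> 3. Estimate the offset between consecutive ones from randomly chosen phases.
>
> *Shape in dimension $n$* (trivial if $n=1$).
> 1. On each dyadic time interval, tie one coordinate to another and call Trajectory in dimension $n-1$. This gives upper and lower bounds on the true dynamics.
> 2. Follow a nearby trajectory on which these bounds are tight. If none remains, restart from the current estimate.

### 3.1 Sample Complexity Results

**Theorem 1** (Topical systems). *In dimension $n$, MPVE solves Trajectory at cost at most $C_n\Lambda^{Cn^2}(m/\Delta)^2$.*

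Below, $\delta\in(0,1)$ and $\iota=\log(3SAH^2/(\epsilon\delta))$.

**Theorem 2** (All four uncertainty sets). *Let $\epsilon\in(0,H)$. Any RMDP with one-step constant $\kappa$ can be $\epsilon$-estimated, with probability $1-\delta$, from*
$$C_S\,\iota^{CS^2}\cdot\frac{\kappa AH^4}{\epsilon^2}$$
*samples.*

**Theorem 3** (TV uncertainty set, any number of states). *Let $\epsilon\in(0,H)$ and $\rho\in(0,1)$. A total variation RMDP can be $\epsilon$-estimated, with probability $1-\delta$, from $C\iota^C SAH^2/(\rho^3\epsilon^2)$ samples.*

**Theorem 4** (Non-robust MDPs). *Let $\epsilon\in(0,1]$. A non-stationary MDP can be $\epsilon$-estimated, with probability $1-\delta$, from $C_S\,\iota^{CS^2}AH^{7/2}/\epsilon^2$ samples.*

The lower bounds apply to every adaptive algorithm that uses at most $N$ samples and succeeds with probability $3/4$ on every instance.

**Theorem 5** (Lower bound for values). *Consider chi-square sets with $\rho=1$. Let $\epsilon\in(0,1]$, $S\ge3$, $A\ge S-1$ and $\log H\ge CS^2$. Estimating $V_1^*$ within $\epsilon$ at one given state requires*
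$$N\ge\Big(\frac{c\log H}{S^2}\Big)^{S-2}\frac{H^4}{\epsilon^2}.$$

**Theorem 6** (Lower bound for policies). *Let $S=A=2$, $\epsilon\in(0,1]$ and $H\ge C$. Finding an $\epsilon$-optimal deterministic Markov policy requires $N\ge cH^5/\epsilon^2$ for chi-square sets with $\rho=1$. It requires $N\ge cH^3/\epsilon^2$ for total variation sets with $\rho\le1/2$.*

**Remark 2** (Comparison with RPVL). For chi-square sets and fixed $S$, the exponent $5$ of Xu et al. (2023) is optimal for policies, and the optimal exponent for values is $4$. Theorems 2 and 4 improve on earlier bounds only when $H$ is large relative to $S$. Some such restriction on Theorem 2 is unavoidable: Theorem 5 rules out every bound of the form $\mathrm{poly}(S,A,\iota)\,H^4/\epsilon^2$.

## 4 Sample Complexity Analysis

*Step 1: from Shape to Trajectory.* By (1), the largest coordinate of the difference of two trajectories can only fall, and the smallest can only rise. Each moves by at most the drop in span, and the span can be computed from shapes alone. This gives an importance-sampling distribution over phases for estimating the unknown offset between two approximate trajectories.

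**Proposition 1.** *Suppose Shape has overhead $K$ on every time interval of a system, from every initial vector. Then Trajectory has overhead $C\Lambda^CK(C\Lambda)$ on that system. The constants do not depend on the dimension.*

*Step 2: reducing the dimension.* Consider all trajectories that start near the true one. If their shapes merge, earlier errors are forgotten. If two of them stay apart, then two groups of coordinates evolve almost independently. A coordinate of one group can then be tied to a coordinate of the other with little effect, which removes one dimension. The groups are unknown and change with time, so most of the work goes into finding them.

**Proposition 2.** *Let $n\ge2$. If Trajectory has overhead $K$ in dimension $n-1$, then Shape has overhead $C_n\Lambda^{9n+7}K(C_n\Lambda)$ in dimension $n$.*

Shape is free in dimension $1$. Alternating the two propositions raises the exponent of $\Lambda$ by $O(n)$ in dimension $n$. This proves Theorem 1.

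*Step 3: applications and lower bounds.* Theorems 2–4 follow by implementing the oracle with the generative model. For Theorem 5, we build a hierarchy of stopping decisions with one level per state. Each level reduces the information per sample by a factor of order $\log H$.

## 5 Conclusion

For a fixed number of states, non-stationarity costs a factor $H$ when learning a robust policy, but only a polylogarithmic factor when estimating the robust value under chi-square uncertainty. Three questions remain open. The power of the logarithm lies between $S-2$ and $O(S^2)$. We do not know whether the exponent $7/2$ in Theorem 4 can be lowered to $3$. Beyond total variation sets, we do not know whether a polynomial saving in $H$ survives when $S$ is large.

# Supplementary Materials

## A Technical Results

**Proof of Lemma 1.** Replace $P=P^o_{h,s,a}$ by the empirical law $\hat P$ of $N$ samples. Let $\eta=\|\sqrt P-\sqrt{\hat P}\|_2$. Then $\mathbb E\eta^2\le S/N$, and $\eta$ bounds the total variation distance. In each case below, Markov's inequality finishes the proof.

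*Total variation.* Here $LV=\min V+\int_{\min V}^1(P(V>t)-\rho)_+\,dt$. The expected error is therefore at most $1/(2\sqrt N)$.

*Wasserstein.* Here $LV=\sup_{\lambda\ge0}\{PV_\lambda-\lambda\rho\}$, where $V_\lambda(s)=\min_{s'}\{V(s')+\lambda d^p(s,s')\}$ (Gao and Kleywegt, 2023). Since $V_\lambda\in[0,1]^S$, the error is at most $\eta$.

*Chi-square.* With $b=\sqrt{1+\rho}$, we have $LV=\sup_u\{u-b\|(u-V)_+\|_{L^2(P)}\}$ (Duchi and Namkoong, 2021). The objective vanishes at $u=0$ and is negative outside $[0,b/(b-1)]$. The error is therefore at most $\eta b^2/(b-1)$.

*KL.* Here $LV=\sup_{\lambda>0}\{-\lambda\log Pe^{-V/\lambda}-\lambda\rho\}$ (Iyengar, 2005), and we may restrict to $\lambda\le1/\rho$. Let $\zeta=\max|\hat P/P-1|$ over the support of $P$. Then $\mathbb E\zeta^2\le S/(Np_{\min})$, and the error is at most $2\zeta/\rho$ when $\zeta\le1/2$. ∎

## B Proof of the Theorems

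Write $\ell=\lfloor\log_2m\rfloor+1$ and $T_{s,t}=T_t\circ\cdots\circ T_{s+1}$. In B.1 and B.2, the failure probability is divided equally among all potential calls and estimates, and we argue on the event that all of them succeed. The cost bounds hold on every outcome.

### B.1 Proof of Proposition 1

We first estimate $x_m$. Let $w(t)$ be the largest power of two dividing $t$. Then $\sum_{t\le m}w(t)\le m\ell$ and $\sum_{t\le m}w(t)^2\le2m^2$.

*An approximate trajectory at accuracy $\alpha$.* Put $y_0=x_0$ and $c_0=0$. For $t\ge1$:

- Let $y_t$ be the output of Shape on $(t-w(t),t]$, started from $y_{t-w(t)}$, with accuracy $\alpha w(t)$.
- Let $o_t$ be the oracle's answer for $T_t(y_{t-1})$ at accuracy $\alpha$.
- Put $c_t=c_{t-1}+\max(o_t-y_t)$.

Let $z_t=y_t+c_t$. With $w=w(t)$, time $t-1$ is reached from $t-w$ by calls of lengths $w/2,\dots,1$. Hence $\mathrm{sp}(y_t-T_t(y_{t-1}))\le\alpha(2w-1)$, and so
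$$\|z_t-T_t(z_{t-1})\|\le2\alpha w(t),\qquad\|z_m-x_m\|\le2\alpha m\ell.\tag{2}$$

Each Shape or oracle call costs at most $K'/\alpha^2$, where $K'=C\Lambda K(C\Lambda)$. Any one vector $y_t$ or increment $c_t-c_{t-1}$ needs only $O(\ell)$ calls. We regard all these random objects as drawn in advance, and evaluate and store them only when needed.

*Comparing two accuracies.* Let $(y,c,z)$ and $(y',c',z')$ correspond to $\alpha$ and $\alpha/2$. Put $E_t=3\alpha\sum_{i\le t}w(i)$ and
$$F_t=E_t-\max(z'_t-z_t),\qquad \tilde F_t=E_t+\min(z'_t-z_t).$$
By (1) and (2), both sequences start at $0$ and are nondecreasing. Their sum is
$$G_t=2E_t-\mathrm{sp}(y_t'-y_t)\le6\alpha m\ell.$$
Both $G_t$ and the increment $F_t-F_{t-1}$ can be computed with $O(\ell)$ calls.

If $G_m=0$, then $F_m=0$. Otherwise draw $\tau$ with probability $(G_\tau-G_{\tau-1})/G_m$, by binary search on $G$. The variable
$$G_m\,\frac{F_\tau-F_{\tau-1}}{G_\tau-G_{\tau-1}}$$
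lies in $[0,G_m]$, has mean $F_m$, and costs $O(\ell^2K'/\alpha^2)$. An estimate of $F_m$ gives an equally accurate estimate of
$$c'_m-c_m=E_m-F_m-\max(y'_m-y_m).$$

*Summing over accuracies.* Let $\alpha_j=2^{-j}\Delta/\sqrt m$, and let $J=O(\ell)$ be the first index with $2\alpha_Jm\ell\le\Delta/2$. Compute level $0$ in full, at cost $O(K'm^2/\Delta^2)$.

For each $j<J$, estimate the difference between the offsets $c_m$ of levels $j+1$ and $j$ within $\Delta/(2J)$. By Hoeffding's inequality, $O(\Lambda(J\alpha_jm\ell/\Delta)^2)$ draws suffice. Rounding this number up is harmless, because $\alpha_jm\ell>\Delta/4$. These draws cost $O(\Lambda^7K'm^2/\Delta^2)$ per level.

Add the level-$0$ offset and all the estimated differences to the level-$J$ vector $y_m$. By (2), the result is within $\Delta$ of $x_m$.

*All times.* Put $\hat x_0=x_0$. Obtain $\hat x_t$ by applying this estimator on $(t-w(t),t]$, from $\hat x_{t-w(t)}$, with accuracy $\Delta/\ell$. At most $\ell$ errors accumulate. Since $\sum_t w(t)^2\le2m^2$, the cost grows by a factor $O(\ell^2)$. ∎

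### B.2 Proof of Proposition 2

Set
$$R=\Delta/3,\qquad r=R/(10^6\ell^2),\qquad\lambda=r/(16000\,\ell).$$
The procedure moves forward in time and produces centers $y_0=x_0,y_1,\dots,y_m$. Once $y_s$ is known, let $\Omega_s=\{x:\mathrm{sp}(x-y_s)\le6R\}$. Let $\mathcal N_s$ be a grid of $(C\ell^3)^n$ points such that every $x\in\Omega_s$ is within $\lambda$ of a grid point plus a scalar.

A *bracket* for a map $T$ is a pair of known topical maps with $\mathsf L\le T\le\mathsf U$ everywhere. Its error at $x$ is
$$\mathrm{err}(x)=\max\{\|\mathsf U(x)-T(x)\|,\ \|\mathsf L(x)-T(x)\|\}.$$
Three facts follow from (1).

- We have $\mathrm{err}(x)\le\mathrm{err}(x')+\mathrm{sp}(x-x')$.
- Brackets compose, and their errors are subadditive along true trajectories.
- A known inequality $T(p)\le u$ can be *recorded*, by replacing $\mathsf U(x)$ with $\min\{\mathsf U(x),\,u+\max(x-p)\}$. Lower bounds are recorded symmetrically.

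#### Brackets on dyadic intervals

When a dyadic interval $I=(s,s+2^k]$ ends, we build brackets $(\mathsf L_i,\mathsf U_i)$ for $T_{s,i}$, for all $i\in I$. Shorter intervals are handled first.

If $k=0$, query the oracle on $\mathcal N_s$ at accuracy $\lambda$ and record the resulting bounds. The error is at most $4\lambda$ on $\Omega_s$.

If $k>0$, start from the brackets of the two halves, composed where necessary. Then perform the following round twice.

**Refinement round.** For every triple $(p^-,p,p^+)\in\mathcal N_s^3$, use the brackets from the start of the round to choose coordinates
$$a_i=\arg\max\big(\mathsf L_i(p^+)-\mathsf U_i(p^-)\big),\qquad b_i=\arg\min\big(\mathsf U_i(p^+)-\mathsf L_i(p^-)\big).$$
Skip the triple if $a_i=b_i$ for some $i$. Given numbers $d_i$, define the *tied trajectory* by $z_s=p$ and $z_i=T_i(z_{i-1})$, except that coordinate $a_i$ is overwritten:
$$z_i(a_i)=z_i(b_i)+d_i.$$
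By induction on $i$:

- If $d_i=\mathsf U_i(p)(a_i)-\mathsf L_i(p)(b_i)$, then $z_i\ge T_{s,i}(p)$.
- If $d_i=\mathsf L_i(p)(a_i)-\mathsf U_i(p)(b_i)$, then $z_i\le T_{s,i}(p)$.

The coordinates other than $a_i$ form a topical system of dimension $n-1$. One step fills in coordinate $a_{i-1}$, applies $T_i$ and drops coordinate $a_i$. The first step applies $T_{s+1}$ to $p+v(1)$, where the input $v$ starts at $0$. An oracle call for this system is one call for the original system.

Compute both tied trajectories within $\lambda$, using Trajectory in dimension $n-1$, and record the resulting bounds. Do the same with the roles of $a_i$ and $b_i$ exchanged. This ends the round.

The recorded bounds are valid for every triple. The next lemma says when they are tight. For a true trajectory $x$, we write $\mathsf U_ix$ for $\mathsf U_i(x_s)$, and likewise $\mathsf L_ix$.

**Lemma 2.** *Let $x^-,x,x^+$ be true trajectories starting in $\Omega_s$, with $0\le x-x^-\le\gamma$ and $0\le x^+-x\le\gamma$. Suppose that before a round, for all $i\in I$,*
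$$\max(\mathsf L_ix^+-\mathsf U_ix^-)\ge2\gamma-q,\qquad\min(\mathsf U_ix^+-\mathsf L_ix^-)\le q,\tag{3}$$
*where $\gamma\ge4q+18\lambda$. Then after the round, for all $i\in I$:*

*(a) $\mathsf U_ix\le\min(x_i^+,x_i^-+\gamma)+4\lambda$ and $\mathsf L_ix\ge\max(x_i^-,x_i^+-\gamma)-4\lambda$;*

*(b) the error at $x_s$ is at most $3q+18\lambda$.*

*Proof.* Adding scalars to grid points does not change the recorded brackets. We may therefore take $p^-,p,p^+$ within $\lambda$ of $x_s^-,x_s,x_s^+$. Put $q'=q+4\lambda$ and drop the index $i$. By (3) and the choice of $a$ and $b$,
$$(\mathsf Lx^+-\mathsf Ux^-)(a)\ge2\gamma-q',\qquad(\mathsf Ux^+-\mathsf Lx^-)(b)\le q'.$$
So both increments $x-x^-$ and $x^+-x$ are at least $\gamma-q'$ at $a$, and at most $q'$ at $b$. In particular, $a\ne b$.

Since the brackets are topical,
$$\mathsf Ux\le\min(\mathsf Ux^+,\mathsf Ux^-+\gamma),\qquad \mathsf Lx\ge\max(\mathsf Lx^-,\mathsf Lx^+-\gamma).$$
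Hence $\mathsf Ux-\mathsf Lx\le q'$ at both $a$ and $b$. It follows that either choice of $d$ is within $2q'+2\lambda\le\gamma-2q'$ of $x(a)-x(b)$. Therefore
$$x^-(a)-x^-(b)\le d\le x^+(a)-x^+(b).$$
Induction on $i$ now gives $x^--\lambda\le z\le x^++\lambda$. With $a$ and $b$ exchanged, the same argument gives $x^+-\gamma-\lambda\le z\le x^-+\gamma+\lambda$. The recorded bounds, evaluated at $x_s$, are within $3\lambda$ of $z$. This proves (a).

In the original orientation, $|z-x|$ is at most $q'+\lambda$ at $b$, and hence at most $3q'+3\lambda$ at $a$. At every other coordinate it is at most $\|z_{i-1}-x_{i-1}\|$. So $\|z_i-x_i\|\le3q'+3\lambda$ throughout, which proves (b). ∎

Call true trajectories $x^{-2k},\dots,x^{2k}$ a *$k$-chain* on $I=(s,t]$ if they lie in $\Omega_i$ for $s\le i<t$ and, for some $\gamma\ge1000\lambda$, the following hold at every time in $[s,t]$:

- all increments satisfy $0\le x^{j+1}-x^j\le\gamma$;
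- at some *top* coordinate, all increments are at least $\gamma-\lambda$;
- at some *bottom* coordinate, all increments are at most $\lambda$.

**Lemma 3.** *If $I$ is dyadic of length $2^k$ and carries a $k$-chain, then all its brackets have error at most $54\lambda$ at $x_s^0$.*

*Proof.* The case $k=0$ is immediate. For $k>0$, each $x^j$ with $|j|\le2$ is the center of a $(k-1)$-chain on each half of $I$. By induction, the initial brackets have error at most $108\lambda$ on these five trajectories.

So (3) holds with $q=218\lambda$ for the triples centered at $x^1$ and at $x^{-1}$. By Lemma 2(a), after the first round we have
$$\mathsf Lx^1-\mathsf Ux^{-1}\ge x^2-x^{-2}-2\gamma-8\lambda\ge2\gamma-12\lambda$$
at a top coordinate, and
$$\mathsf Ux^1-\mathsf Lx^{-1}\le x^2-x^{-2}+8\lambda\le12\lambda$$
at a bottom coordinate. Thus (3) holds with $q=12\lambda$ for the triple centered at $x^0$. By Lemma 2(b), the second round gives error at most $54\lambda$. ∎

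#### Choosing the centers

For a general interval, let $\mathsf U_{s,s}$ be the identity and put
$$\mathsf U_{s,t}=\min\{\mathsf U^I\circ\mathsf U_{s,i}:\ I=(i,t]\text{ dyadic},\ i\ge s\},$$
where $\mathsf U^I$ is the upper bound built above for $T_{i,t}$. Define $\mathsf L_{s,t}$ symmetrically. Along a true trajectory, the error of this bracket is at most the sum of the errors over any partition of $(s,t]$ into dyadic intervals.

The procedure keeps an *anchor* time $s$ and a point $p$ in $B_s=\{x:\mathrm{sp}(x-y_s)\le R\}$. Initially $s=0$ and $p=x_0$. At time $t$, set $y_t=\mathsf U_{s,t}(p)$ and perform a test:

- If some $p'\in B_s$ has $\|\mathsf U_{s,t}(p')-\mathsf L_{s,t}(p')\|\le R/8$, replace $p$ by $p'$.
- Otherwise set $s=t$ and $p=y_t$.

The output is $y_m$. We prove by induction that $x_s\in B_s$ at every anchor, and that $\mathrm{sp}(y_t-x_t)\le3R=\Delta$ at every time.

Trajectories from $B_s$ stay within span $2R$ of the true one. The error at $p$ was at most $R/8$ at time $t-1$, and one more step adds at most $4\lambda$. Hence
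$$\mathrm{sp}(y_t-T_{s,t}(p))\le R/4,$$
which gives $\mathrm{sp}(y_t-x_t)\le3R$. It remains to show that $\mathrm{sp}(T_{s,t}(p)-x_t)\le R/2$ whenever the test fails.

Suppose this span exceeds $R/2$. Cut the segment from $x_s$ to $p$, which lies in $B_s$, into $2R/r$ equal pieces. By the triangle inequality, the true trajectories $u,v$ from the endpoints of some piece satisfy
$$r/4\le D_i:=\mathrm{sp}(v_i-u_i)\le r\qquad(s\le i\le t).$$
The sequence $D_i$ is nonincreasing. Mark the steps at which $\lfloor D_i/\lambda\rfloor$ changes; there are at most $16000\ell$ of them. Split each maximal unmarked stretch into at most $2\ell$ dyadic intervals.

Consider one such interval $I$, with initial span $D$. Add a scalar to $v$ so that $0\le v-u\le D$ at the start of $I$. Throughout $I$ we then have $\max(v-u)\ge D-\lambda$ and $\min(v-u)\le\lambda$. Start $4\ell+1$ trajectories at equally spaced points between $u$ and $v$. They form an $\ell$-chain with $\gamma=D/(4\ell)\ge1000\lambda$, and they stay within span $5R+r\le6R$ of the centers. By Lemma 3, the error on $u$ over $I$ is at most $54\lambda+r/2\le r$.

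A marked step has error at most $4\lambda\le r$. The total error at $u_s$ is therefore at most
$$(16000\ell+1)(2\ell+1)r\le R/16.$$
So $p'=u_s$ passes the test. This completes the induction.

*Cost.* Each dyadic interval $I$ makes at most $8(C\ell^3)^{3n}$ Trajectory calls, each of cost $K(C_n\Lambda)(|I|/\lambda)^2$. We have $\sum_I|I|^2\le2m^2$ and $\lambda\ge c\Delta/\ell^3$. Adding the single-step queries gives the stated overhead. ∎

### B.3 Proof of Theorem 2

Let $B\ge1$ be a known bound on all the spans $\mathrm{sp}(V_h^*)$. Here we take $B=H$. For $h=H+1-t$, define
$$T_t(x)(s)=\max_a\big\{r_h(s,a)/B+L_{h,s,a}\min(x,\ \min x+1)\big\}.\tag{4}$$
These maps are topical, and their trajectory from $0$ is $x_t=V^*_{H+1-t}/B$.

The clipped argument has span at most $1$. A query with $\alpha\ge1$ therefore needs no samples. For $\alpha<1$, medians of independent one-step estimates answer it with $C\kappa SA\alpha^{-2}\log(3SA/\delta)$ samples.

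Apply Theorem 1 with $m=H$ and $\Delta=\epsilon/(2B)$. This gives every $\hat V_h$ within $\epsilon/2$ of $V_h^*$, from $C_S\iota^{CS^2}\kappa AH^2B^2/\epsilon^2$ samples. Finally, estimate every $L_{h,s,a}\hat V_{h+1}$ within $\epsilon/2$, after clipping $\hat V_{h+1}$ to span $B$. This takes $O(\kappa SAHB^2\iota/\epsilon^2)$ further samples. ∎

### B.4 Proof of Theorem 3

For total variation sets,
$$LV=\rho\min V+(1-\rho)\min\{QV:Q\le P^o/(1-\rho)\},$$
where $Q$ ranges over distributions. The first term is the same for all $(s,a)$. Hence the Bellman operator contracts $\mathrm{sp}$ by the factor $1-\rho$, and we may take $B=\min(H,1/\rho)$ in (4). The maps (4) have the same contraction factor, and their outputs have span at most $2$.

To solve Shape, let $k=\min\{m,\lceil\rho^{-1}\log(3+4/\Delta)\rceil\}$. Simulate only the last $k$ steps, each at accuracy $\Delta/(4k)$. Start from $0$ if $k<m$, and from $x_0$ otherwise. The starting error and the oracle errors each contribute at most $\Delta/2$ in span. The cost is at most $16k(m/\Delta)^2\log(3k/\delta)$, so the overhead is $C\Lambda^2/\rho$.

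Apply Proposition 1 and conclude as in B.3, with $\kappa=4$. ∎

### B.5 Proof of Theorem 4

Put $\eta=\epsilon H^{-5/4}/100$. Draw $\lceil CS\iota/\eta^2\rceil$ samples from each row $(h,s,a)$, for a total of $O(S^2AH^{7/2}\iota/\epsilon^2)$. By Bernstein's inequality in each coordinate, with probability $1-\delta/2$ every true row $P$ and its empirical version $P'$ satisfy $\|\sqrt P-\sqrt{P'}\|_2\le\eta$.

Write $\sigma(V)$ for the standard deviation of $V$ under $P'$. By Cauchy–Schwarz, for every $V$,
$$|(P-P')V|\le\min\{\eta\,\mathrm{sp}(V),\ 2\eta\sigma(V)+\eta^2\mathrm{sp}(V)\}.\tag{5}$$
Moreover, the standard deviation of $V$ under $P$ is at most $\sigma(V)+\eta\,\mathrm{sp}(V)$.

**Lemma 4.** *Let $V_{H+1}=0$ and $V_h(s)=\max_a\{r_h(s,a)+P'V_{h+1}+\theta_{h,s,a}\}$. Put $e=(P'-P)V^*_{h+1}+\theta_{h,s,a}$. If $\mu\le1/(2H)$ and $|e|\le\mu(\sigma(V^*_{h+1})^2+H)$ in every row, then $\|V_h-V^*_h\|\le5\mu H^2$ for all $h$.*

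*Proof.* Let $W_h=V_h^*-\mu(V_h^*)^2+5\mu H(H+1-h)$. By (5), $|P'V^*_{h+1}-Q_h^*|\le2$, so their squares differ by at most $4H$. Hence
$$r_h+P'W_{h+1}+\theta\le Q_h^*-\mu(Q_h^*)^2+5\mu H(H+1-h)\le W_h.$$
The last step uses that $u-\mu u^2$ increases on $[0,H]$. Thus $V_h\le W_h$ by induction. For the lower bound, replace $\mu$ by $-\mu$ in $W_h$ and use an optimal action. ∎

Let $\tilde V$ be the solution with $\theta=0$. By (5), Lemma 4 applies with $\mu=2\eta/\sqrt H$. It gives $\|\tilde V_h-V_h^*\|\le\epsilon H^{1/4}/10$.

Call a row *quiet* if $\sigma(\tilde V_{h+1})\le H^{3/4}$. Set $\theta=(P-P')\tilde V_{h+1}$ in quiet rows, and $\theta=0$ in the others.

- In a quiet row, $e=(P'-P)(V^*_{h+1}-\tilde V_{h+1})$, so $|e|\le\epsilon^2/(500H)$.
- In any other row, $\sigma(V^*_{h+1})\ge H^{3/4}/2$, so $|e|\le4\eta H^{-3/4}\sigma(V^*_{h+1})^2+\eta^2H$.

Lemma 4 with $\mu=\epsilon/(25H^2)$ shows that the resulting $V$ is within $\epsilon/5$ of $V^*$.

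Given the first batch, $V/H^{3/4}$ is the trajectory of a topical system whose only unknowns are the quiet values of $\theta$. Each satisfies $|\theta|\le1$ and is the mean of an observable variable with standard deviation at most $2H^{3/4}$. Median-of-means therefore implements the oracle with $CSA\alpha^{-2}\log(3SA/\delta)$ samples, and with none if $\alpha\ge1$.

Apply Theorem 1 with $\Delta=\epsilon H^{-3/4}/2$, so that $(m/\Delta)^2=4H^{7/2}/\epsilon^2$. Output $\hat Q_h=r_h+P'\hat V_{h+1}$. Its error is at most $\epsilon/5+\epsilon/2+\eta H\le\epsilon$. ∎

### B.6 Proof of Theorem 5

*The basic step.* Let $g$ be an absorbing state, and let $n\le H/2$. There are no rewards during the first $n$ steps. Afterwards all states are absorbing, and only $g$ pays reward $1$.

Suppose a row leads to $g$ with probability $\frac12+u$, where $0\le u\le0.1$, and otherwise to one other state. For $\rho=1$, the worst-case probability of reaching $g$ is
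$$q(u)=\tfrac12+u-\sqrt{\tfrac14-u^2},\qquad u\le q(u)\le-\log(1-q(u))\le u+4u^2.$$
(For $u<0$ it is $0$.) A sequence of such rows has robust value
$$(H-n)\Big(1-\prod_{h\le n}(1-q(u_h))\Big).\tag{6}$$

*A random tree.* Put
$$d=S-2,\qquad b=\lfloor(H/2)^{1/d}\rfloor,\qquad n=b^d,\qquad J=\lfloor d^{-1}\log_2(\sqrt b/400)\rfloor-2.$$
The hypothesis on $H$ gives $n\ge H/4$ and $J\ge c\log H/d^2$. Let $a_d=100\epsilon/H^2$ and $a_k=2^{J+2}a_{k+1}$, so that $a_0\le a_d\sqrt b/400$.

Let $\nu_k$ put mass $1/2$ on $0$, and mass $1/(4J)$ on each of $\pm x_j$, where $x_j=2^{-j}a_k$ for $0\le j<J$. Define
$$\psi_k(\pm x_j)=\frac4{x_j},\qquad\psi_k(0)=-\frac4J\sum_j\frac1{x_j},\qquad\mu_k=\mathbb E_{\nu_k}[x_+]\le\frac{a_k}2.$$
Then $\mathbb E_{\nu_k}\psi_k=0$, $\mathbb E_{\nu_k}[\psi_k(x)x_+]=1$ and $a_{k+1}|\psi_k|\le1/2$.

Identify steps $1,\dots,n$ with the leaves of a $b$-ary tree, with leaves at level $0$ and the root at level $d$. The root has parameter $0$ or $a_d$. A level-$(k+1)$ node with parameter $\theta$ gives its children independent parameters with law $(1+\theta\psi_k)\nu_k$.

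Let $f(v)$ be the parameter of $v$ if $v$ is a leaf. At level $k+1$, put
$$f(v)=\frac1b\sum_{v'\text{ child of }v}f(v')_+-\mu_k.$$
The positive parts of the children's parameters have mean $\mu_k+\theta$. By induction, the expected distance from $f(\text{root})$ to the root parameter is at most $\sum_ka_k/\sqrt b\le a_d/200$. With probability $0.95$, this distance is at most $a_d/10$.

*The RMDP.* The root is *on*. At the first leaf of any other node, the controller irrevocably switches that node on or off. A node may be switched on only if its parent is on. The status of all current ancestors is then described by the lowest level $k\in\{0,\dots,d\}$ that is on. This requires $d+1$ states besides $g$, and $d+1$ actions. Inadmissible actions duplicate admissible ones.

At leaf $h$, with parameter $\theta_h$ and chosen status $k$, use the basic step with
$$u_h=3a_0-\sum_{i=\max(k,1)}^d\mu_{i-1}+\theta_h\mathbf 1\{k=0\}\in[a_0,4a_0].$$
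By induction on the tree, the maximum of $\sum_hu_h$ is $n(3a_0+f(\text{root}))$. Our parameters satisfy $5na_0\le1$ and $64a_0^2\le a_d/10$. By (6), with probability $0.95$ each, the optimal values under the two root parameters lie in intervals separated by at least
$$(H/2)\,e^{-1}\cdot0.7\,na_d>2\epsilon.$$
A successful estimator thus distinguishes the two cases. The two laws of its transcript must have total variation distance at least $0.4$.

*Likelihood ratios.* For a level-$k$ node, let $R(\theta)$ be the likelihood of the samples observed so far in its subtree under parameter $\theta$, divided by their likelihood under $0$. It has the form
$$R(\theta)=\prod_i(1+\theta s_i),\qquad a_k|s_i|\le1/2.$$
At a leaf, $i$ indexes Bernoulli samples and $|s_i|\le3$. At an internal node, $i$ indexes children, and $s_i$ is the posterior mean of $\psi_{k-1}$ for child $i$ under the prior $\nu_{k-1}$.

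Let $W$ be the maximum over time of $|\sum_is_i|+(\sum_is_i^2)^{1/2}$. Let $M$ be the number of samples taken in the subtree. Subscripts on $\mathbb P$ and $\mathbb E$ indicate the node's parameter or its prior.

**Lemma 5.** *For every randomized adaptive strategy with bounded $M$, a level-$k$ node satisfies $\mathbb E_0W^2\le90(C/J)^k\,\mathbb E_0M$.*

*Proof.* At a leaf, $\sum_is_i$ is a martingale under $\mathbb P_0$ with increments at most $3$. Doob's inequality gives the claim.

Next give a level-$k$ node the prior $\nu=\nu_k$. Let $s$ be the final posterior mean of $\psi_k$, and put $\bar R=\int R\,d\nu\ge1/2$. Then
$$s=\frac1{J\bar R}\sum_j\frac{R(x_j)+R(-x_j)-2}{x_j}.$$
If $x_jW\le1$, the linear terms cancel and the numerator is $O(x_j^2W^2)$. Summing geometric series over the indices with $x_jW\le1$ and with $x_jW>1$ gives
$$|s|\le\frac{CW}{J\bar R}+4\,\mathbb E_\nu\Big[\frac{\mathbf 1\{|\theta|W>1\}}{|\theta|}\ \Big|\ \text{transcript}\Big],$$
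where the fraction is $0$ at $\theta=0$.

One sample changes $x_j\sum_is_i$ by at most $1$. So $R(\pm x_j)\le e^2$ when the running maximum defining $W$ first exceeds $1/x_j$. Changing measure at that time gives $\mathbb P_{\pm x_j}(x_jW>1)\le e^2\,\mathbb P_0(x_jW>1)$. By Jensen's inequality,
$$\mathbb E_\nu s^2\le\frac C{J^2}\mathbb E_0W^2+\frac CJ\sum_j\frac{\mathbb P_0(x_jW>1)}{x_j^2}\le\frac CJ\,\mathbb E_0W^2.\tag{7}$$

Now take a level-$(k+1)$ node with parameter $0$. Its children are independent with prior $\nu_k$. Their $s_i$ are martingales starting at $0$. They are orthogonal, because each sample changes only one of them. Doob's inequality gives $\mathbb E_0W^2\le16\sum_i\mathbb Es_i^2$.

For each child, the other subtrees act as independent randomization. Apply (7), the induction hypothesis and the inequality $\mathbb E_0M\le2\mathbb E_\nu M$ to that child. Summing over the children completes the induction. ∎

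At the root, $R(a_d)\ge e^{-0.11}\ge0.89$ whenever $a_dW\le0.1$. Therefore
$$0.4\le0.11+\mathbb P_0(a_dW>0.1)\le0.11+9000\,a_d^2(C/J)^dN.$$
Substituting the values of $a_d$, $J$ and $d$ proves the theorem. ∎

### B.7 Proof of Theorem 6

There are $n=\lfloor H/2\rfloor$ decision steps. At each, an independent uniformly random *good* action leads to $g$ with probability $\frac12+u$. The other action does so with probability $\frac12$. Let $w$ count the wrong actions that the output policy takes at the other state.

For chi-square sets, use the basic step of B.6 with $u=400\epsilon/H^2$. For large $H$ we have $nq(u)\le1/2$. By (6), the suboptimality is then at least $Hwu/4$.

For total variation sets, take $u=100\epsilon/H$. Decisions are made at odd steps, with identical rows at both states. At even steps, $g$ pays $1$ and both states lead to the other state. The worst-case probability of reaching $g$ is the nominal one minus $\rho$, so the suboptimality is at least $wu$.

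In both cases success forces $w\le H/100$, and hence $\mathbb Ew\le n/4+H/100\le0.3n$.

Let $N_h$ be the number of samples taken at decision step $h$. Exchanging the good action at that step changes the transcript law by KL divergence at most $5u^2\mathbb EN_h$. Apply Pinsker's inequality, and then Jensen's inequality over the prior and over $h$. This gives
$$\mathbb Ew/n\ge\tfrac12-u\sqrt{N/n}.$$
Hence $N\ge n/(25u^2)$, which is the claimed bound in both cases. ∎
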